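# On the existence of a cone for the double SOR splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a relaxation parameter $\omega>1$, the double SOR splitting is never weak regular in the entrywise sense. We ask whether it is a double $K$-weak regular splitting for some proper cone $K$. For consistently ordered matrices with unit diagonal and $0<\omega<2$, the answer depends on the ordering, although the spectrum of the iteration matrix does not. For a two-colour ordering and $\omega>1$, such a cone exists whenever the SOR iteration matrix alone leaves a proper cone invariant. In the symmetric positive definite two-colour case, a cone exists exactly up to Young's optimal parameter. For the naturally ordered one-dimensional Poisson matrix of order $n\ge24$, a cone exists if and only if $\omega\le 2/(1+n^{-1/2})$, and the best resulting rate has order $h^{3/2}$. For the naturally ordered five-point matrix on a uniform $N\times N$ grid, the condition $\omega\le 2/(1+\sqrt{2h})$ is necessary. This excludes Young's parameter for $N\ge4$. Young's parameter is also excluded, for any mesh aspect ratio, on all sufficiently fine naturally ordered grids of the unit square.

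**Keywords:** double splitting; $K$-nonnegativity; common invariant cone; successive over-relaxation; consistent ordering; Chebyshev polynomial

**MSC 2020:** 15B48, 65F10

## 1. Introduction

Let $Ax=b$ be a real linear system of order $n$, scaled so that
$$A=I-B,\qquad B=E+F,$$
with $E$ strictly lower and $F$ strictly upper triangular. For $0<\omega<2$, put
$$P=I-\omega E,\qquad Q=(1-\omega)I+\omega F,\qquad G=P^{-1},\qquad H=P^{-1}Q.$$
Thus $H$ is the SOR iteration matrix. The *double SOR splitting* is $\omega A=P-R-S$ with $R=S=Q/2$. Woźnicki's scheme [15] for it reads
$$x^{k+1}=\tfrac12H(x^k+x^{k-1})+\omega Gb,$$
and its iteration matrix is $W=\begin{pmatrix}H/2&H/2\\ I&O\end{pmatrix}$.

Let $\pi(K)$ be the set of matrices leaving a proper cone $K$ invariant. A double splitting is *double $K$-weak* of type I if $P^{-1}R,P^{-1}S\in\pi(K)$, and of type II if $RP^{-1},SP^{-1}\in\pi(K)$. It is *double $K$-weak regular* of the same type if also $P^{-1}\in\pi(K)$. Hou [6] and Wang [14] developed the theory for type I, and Shekhar, Mishra and Mishra [11] for type II. Single splittings are treated by Climent and Perea [3]. In the weak regular classes, convergence is equivalent to $A^{-1}\in\pi(K)$ [11, Theorems 3.3 and 3.4].

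These results take the cone as given. The reason offered in [11] for using general cones is that they reach matrices which the nonnegative orthant does not. The experiments of [11] supply a natural test of this. They apply the double SOR splitting to the naturally ordered five-point Poisson matrix, with Young's parameter
$$\omega_b=\frac{2}{1+\sqrt{1-\mu^2}},\qquad \mu=\varrho(B).$$
For an $M$-matrix, the orthant works when $\omega\le1$ [13]. It fails for every $\omega>1$, because $(GQ)_{11}=(QG)_{nn}=1-\omega$. We therefore ask:

> *For which $\omega$ is there any proper cone $K$ that makes the double SOR splitting double $K$-weak regular?*

We know of no earlier treatment of this question. It amounts to finding a common invariant cone for $G$ and $H$. Vandergraft [12] solved the corresponding problem for one matrix. Rodman, Seyalioglu and Spitkovsky [10] treated families of $2\times2$ matrices and simultaneously diagonalizable families. Protasov [9] gave a general criterion and showed that the problem is undecidable for general finite families. These results do not determine the range of $\omega$.

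Our aims are the following.

(i) We settle the question for all real two-colour matrices and $1<\omega<2$ (Theorem 3.3). In the symmetric positive definite case, the range grows from the classical $\omega\le1$ to exactly $\omega\le\omega_b$ (Corollary 3.1).

(ii) We find the exact range for the naturally ordered one-dimensional Poisson matrix of order $n\ge24$ (Theorem 3.5). Its best rate has order $h^{3/2}$, between the Gauss–Seidel rate $h^2$ and Young's rate $h$.

(iii) We show that no cone covers the double SOR experiments of [11] on uniform grids (Theorem 3.4). We then exclude Young's parameter on all sufficiently fine naturally ordered grids of the unit square, whatever their aspect ratio (Theorem 3.6).

Section 2 collects the tools, and Section 3 contains the results. Section 4 evaluates the bounds on grids used in [11].

## 2. Preliminaries

A *proper cone* is a closed, convex, pointed cone with nonempty interior. The set $\pi(K)$ is closed under sums, products, positive multiples and limits. Matrix inequalities are entrywise. The *index* of an eigenvalue is the size of its largest Jordan block.

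Throughout, $B$ is *consistently ordered*. This means that each index $i$ has a level $\ell(i)\in\{0,\dots,m\}$, with all levels occupied, such that
$$E_{ij}\ne0\Rightarrow \ell(i)=\ell(j)+1,\qquad F_{ij}\neq0\Rightarrow\ell(i)=\ell(j)-1.$$
The case $m=1$ is a *two-colour*, or red–black, ordering. We write $V_a$ for the coordinate subspace of level $a$, and $M^{ab}\colon V_b\to V_a$ for the blocks of a matrix $M$.

**Theorem 2.1** ([12]; see also [1, Chapter 1]). *A real square matrix $M$ leaves some proper cone invariant if and only if $\varrho(M)$ is an eigenvalue of $M$ whose index is at least that of every eigenvalue of the same modulus.*

**Theorem 2.2** ([16]). *Let $B$ be symmetric with $0<\mu<1$. For $0<\omega\le\omega_b$,*
$$\varrho(H)=\tfrac14\Big(\omega\mu+\sqrt{\omega^2\mu^2-4(\omega-1)}\Big)^2 .$$
*This number is an eigenvalue of $H$ and decreases as $\omega$ increases.*

For $1<\omega<2$, set
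$$\beta=\omega-1,\qquad \alpha=\frac{\omega}{2\sqrt\beta},\qquad Z=\alpha B,\qquad \delta=1-\alpha^{-2}=\Big(\frac{2-\omega}{\omega}\Big)^2 .$$
Then $\alpha>1$, and $\alpha$ decreases as $\omega$ increases. For $0<\varepsilon<1$,
$$\omega\le\frac2{1+\varepsilon}\iff\delta\ge\varepsilon^2. \tag{2.1}$$
In particular, when $0<\mu<1$, we have $\omega\le\omega_b$ if and only if $\alpha\mu\ge1$.

The Chebyshev polynomials $U_p$ and $T_p$ are given by
$$\frac1{1-2sy+s^2}=\sum_{p\ge0}U_p(y)s^p,\qquad -\log(1-2sy+s^2)=\sum_{p\ge1}2T_p(y)\frac{s^p}{p}.$$
We put $U_p=0$ for $p<0$. The next lemma is a form of the classical relation between SOR and these polynomials; see Young [16], Golub and Varga [5], and LeVeque and Trefethen [7].

**Lemma 2.1.** *Let $1<\omega<2$.*

(a) *For $k\ge0$ and $p=2k+a-b$, we have $(H^kG)^{ab}=\beta^{p/2}U_p(Z)^{ab}$. Every block $U_p(Z)^{ab}$ not arising in this way is zero.*

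(b) *The eigenvalues of $H$ are the numbers $\beta\zeta^2$ for which $y=(\zeta+\zeta^{-1})/2$ is an eigenvalue of $Z$. The index of $\beta\zeta^2$ equals that of $y$ if $\zeta\ne\pm1$, and is twice that of $y$ if $\zeta=\pm1$.*

*Proof.* Let $\Lambda=\operatorname{diag}(t^{\ell(i)})$ and $s=\sqrt\beta\,t$. Conjugation by $\Lambda$ multiplies $E$ by $t$ and $F$ by $t^{-1}$. Hence
$$\Lambda(I-t^2H)^{-1}G\Lambda^{-1}=\Lambda(P-t^2Q)^{-1}\Lambda^{-1}=\big((1+s^2)I-2sZ\big)^{-1}.$$
Comparing powers of $t$ gives (a).

The matrix $H$ is nonsingular, and the index of an eigenvalue is the order of the corresponding pole of the resolvent. Compare the poles of the two sides at $s=1/\zeta$. The derivative of $(s+s^{-1})/2$ vanishes only at $s=\pm1$, where it has simple zeros. This gives (b). ∎

Call a square matrix $Y$ *Chebyshev nonnegative* if $U_p(Y)\ge0$ for all $p\ge0$. The matrices $U_p(Y)$, for $2Y$ the adjacency matrix of an unweighted graph, are studied in [2] and [4]. We shall need a path with edge weights slightly larger than one.

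**Lemma 2.2.** *Each of the following implies that $Y$ is Chebyshev nonnegative.*

(a) *$Y\ge Y_0$ for some Chebyshev nonnegative $Y_0$.*

(b) *$Y\ge0$ and $Y^2\ge I$.*

(c) *For some $l\ge1$, the matrix $T_l(Y)$ is Chebyshev nonnegative and $U_r(Y)\ge0$ for $0\le r<l$.*

*Proof.* For (a), let $\mathcal R=\sum_pU_p(Y_0)s^p$. As formal power series,
$$\sum_pU_p(Y)s^p=\sum_{j\ge0}\big(2s\mathcal R(Y-Y_0)\big)^j\mathcal R,$$
and the right side has nonnegative coefficients.

Part (b) follows from $U_p(y)=\sum_j\binom{p+1}{2j+1}y^{p-2j}(y^2-1)^j$.

Part (c) follows from
$$U_{jl+r}(y)=U_j(T_l(y))\,U_r(y)+U_{j-1}(T_l(y))\,U_{l-2-r}(y),\qquad j\ge0,\quad 0\le r<l.$$
With $y=\cos\theta$, this is the identity $\sin b\,\sin(a+c)=\sin(a+b)\sin c+\sin a\,\sin(b-c)$ for $a=jl\theta$, $b=l\theta$ and $c=(r+1)\theta$. ∎

**Lemma 2.3.** *For $p\ge1$,*
$$U_p(\alpha\cos\theta)=\alpha^p\sum_{r=0}^pa_re^{i(p-2r)\theta},\qquad 2T_p(\alpha\cos\theta)=\alpha^p\sum_{r=0}^pc_re^{i(p-2r)\theta},$$
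*where $c_0=c_p=1$ and*
$$a_r=\sum_{j\ge0}\binom rj\binom{p-r}j\delta^j,\qquad c_r=\sum_{j\ge1}\frac pj\binom{r-1}{j-1}\binom{p-r-1}{j-1}\delta^j\quad(0<r<p).$$
*The $a_r$ are nondecreasing for $0\le r\le p/2$, and the $c_r$ are nondecreasing for $1\le r\le p/2$.*

*Proof.* With $X_\pm=\alpha se^{\pm i\theta}$, we have
$$1-2s\alpha\cos\theta+s^2=(1-X_+)(1-X_-)-\delta X_+X_- .$$
Expand the reciprocal and the logarithm in powers of $\delta$, and take the coefficient of $X_+^{p-r}X_-^r$. This gives the formulas. Each nonzero product of two binomial coefficients above is a positive constant times a product of factors $(r-k)(p-r-k)$. These factors increase with $r$ up to $p/2$. ∎

## 3. Main results

### 3.1. A construction and an obstruction

**Definition 3.1.** The parameter $\omega$ is *admissible* for $A$ if $G$ and $H$ have a common invariant proper cone.

**Lemma 3.1.** *For either type, the double SOR splitting is double $K$-weak regular for some proper cone $K$ if and only if $\omega$ is admissible. If $\omega$ is not admissible, then no double splitting $\omega A=P-R-S$ with $P=I-\omega E$ is double $K$-weak regular, for any $K$ and either type.*

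*Proof.* The inclusion $P^{-1}K\subseteq K$ is equivalent to $P^{-1}(PK)\subseteq PK$. Also, $P^{-1}R\in\pi(K)$ is equivalent to $RP^{-1}\in\pi(PK)$, and likewise for $S$. So type I for $K$ is the same as type II for $PK$.

Type I implies that $G$ and $H=P^{-1}R+P^{-1}S$ belong to $\pi(K)$. The converse is clear when $R=S=Q/2$. ∎

The stronger requirement $R,S\in\pi(K)$ can never hold for $\omega>1$, since the only eigenvalue of $R+S=Q$ is $1-\omega<0$. The weaker requirement, which omits $P^{-1}\in\pi(K)$, does not detect the ordering.

**Lemma 3.2.** *Let $B$ be symmetric with $0<\mu<1$, and let $1<\omega<2$. Then $H$ leaves some proper cone invariant if and only if $\omega\le\omega_b$.*

*Proof.* We use Lemma 2.1(b) and Theorem 2.1. If $\alpha\mu>1$, then $H$ has only one eigenvalue of largest modulus, and it is positive. If $\alpha\mu=1$, all eigenvalues have modulus $\beta$; the eigenvalue $\beta$ has index two and the others have index one. If $\alpha\mu<1$, then $H$ is nonsingular and has no positive eigenvalue. ∎

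The cone in the next theorem is of the kind known as an observability cone in positive systems theory [8].

**Theorem 3.1.** *Let $1<\omega<2$, and let $C=C_0\times\dots\times C_m$, where $C_a$ is a proper cone in $V_a$. Suppose that $U_p(Z)\in\pi(C)$ for all $p\ge0$. Then*
$$K=\{v;\ H^kv\in C\text{ for all }k\ge0\} \tag{3.1}$$
*is a proper cone invariant under $G$ and $H$. In particular, $\omega$ is admissible if $Z$ is Chebyshev nonnegative.*

*Proof.* Since $C$ is a product, every block $U_p(Z)^{ab}$ maps $C_b$ into $C_a$. By Lemma 2.1(a), $H^kG\in\pi(C)$ for all $k\ge0$. Therefore
$$GC\subseteq K\subseteq C .$$
The closed convex cone $K$ is thus solid and pointed. Moreover, $GK\subseteq GC\subseteq K$, and $HK\subseteq K$ by definition. ∎

Note that $H$ itself need not preserve $C$. The next result applies to every cone at once.

**Theorem 3.2.** *Let $1<\omega<2$, and suppose that $E^m=c\,e_je_i^\top$ with $c>0$, where $e_i,e_j$ are coordinate vectors. If $\omega$ is admissible, then $U_p(Z)_{ij}\ge0$ for all $p\ge0$.*

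*Proof.* Let $G,H\in\pi(K)$. Since $E^{m+1}=O$,
$$G^r=\sum_{q=0}^m\binom{r+q-1}{q}\omega^qE^q .$$
Divide by $\binom{r+m-1}{m}$ and let $r\to\infty$. This shows that $e_je_i^\top\in\pi(K)$.

Hence $e_je_i^\top H^kG\in\pi(K)$ for every $k\ge0$. This matrix has rank at most one, so its only possible nonzero eigenvalue is its trace $(H^kG)_{ij}$. By Theorem 2.1, the trace is nonnegative. Lemma 2.1(a) completes the proof. ∎

### 3.2. Two-colour orderings

The following theorem assumes neither symmetry, nor a sign pattern, nor diagonalizability.

**Theorem 3.3.** *Let $B$ be a real two-colour matrix, and let $1<\omega<2$. The following are equivalent.*

(a) *The double SOR splitting is double $K$-weak regular, of either type, for some proper cone $K$.*

(b) *It is double $K$-weak, of either type, for some proper cone $K$.*

(c) *$\varrho(H)$ is an eigenvalue of $H$ whose index is at least that of every eigenvalue of the same modulus.*

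*Proof.* Clearly (a) implies (b). Since $QP^{-1}$ is similar to $H$, Theorem 2.1 shows that (b) implies (c). Assume (c). We construct a cone $C$ as in Theorem 3.1.

*Step 1: an upper bound.* Since $|\det H|=\beta^n$, we may write $\varrho(H)=\beta\zeta^2$ with $\zeta\ge1$. By Lemma 2.1(b), $y=(\zeta+\zeta^{-1})/2$ is an eigenvalue of $Z$. Let $\kappa$ be its index. The index of $\varrho(H)$ is then $\iota=\kappa$ if $\zeta>1$, and $\iota=2\kappa$ if $\zeta=1$.

By (c), $\|H^k\|=O\big((k+1)^{\iota-1}\varrho(H)^k\big)$. Lemma 2.1(a) gives
$$\|U_p(Z)\|\le\gamma_1(p+1)^{\iota-1}\zeta^p\qquad(p\ge0) \tag{3.2}$$
with a constant $\gamma_1$.

*Step 2: a matching lower bound.* Choose a real vector $v$ with $(Z-yI)^\kappa v=0\neq(Z-yI)^{\kappa-1}v$. Choose a real vector $u$ that annihilates the generalized eigenspace of $Z$ for $-y$ and satisfies
$$u^\top(Z-yI)^jv=1\qquad(0\le j<\kappa).$$
This is possible because the vectors $(Z-yI)^jv$ are independent and $y\ne-y$.

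Put $w_p=u^\top U_p(Z)v=\sum_{j<\kappa}U_p^{(j)}(y)/j!$. Then
$$\sum_{p\ge0}w_ps^p=\sum_{j=0}^{\kappa-1}\frac{(2s)^j}{(1-\zeta s)^{j+1}(1-s/\zeta)^{j+1}} .$$
Each summand has nonnegative coefficients. The first gives $w_p\ge\zeta^p$. The last dominates $(2s)^{\kappa-1}(1-\zeta s)^{-\iota}$ coefficientwise. Together with (3.2), this yields a constant $\gamma_2>0$ such that
$$w_p\ge\gamma_2\|U_p(Z)\|\qquad(p\ge0). \tag{3.3}$$

*Step 3: the cone.* The matrix $\Sigma=\operatorname{diag}((-1)^{\ell(i)})$ anticommutes with $Z$. Hence $\Sigma v$ lies in the generalized eigenspace for $-y$. The vectors $v_a=\frac12(v+(-1)^a\Sigma v)\in V_a$, $a=0,1$, therefore satisfy $u^\top U_p(Z)v_a=w_p/2$.

By (3.3), there is an $\varepsilon>0$ such that $\tilde u^\top U_p(Z)\tilde v\ge0$ for all $p$, whenever $\|\tilde u-u\|\le\varepsilon$ and $\|\tilde v-v_a\|\le\varepsilon$. Define
$$C_a=\{z\in V_a;\ \tilde u^\top U_p(Z)z\ge0\ \text{ for all }p\ge0\text{ and all }\|\tilde u-u\|\le\varepsilon\}.$$
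This closed convex cone contains a neighbourhood of $v_a$ in $V_a$. The conditions with $p=0$ show that it is pointed.

Finally, $U_r(Z)$ maps $V_a$ into $V_{a+r}$, with subscripts taken modulo 2, and
$$U_pU_r=\sum_{j=0}^{\min(p,r)}U_{p+r-2j}.$$
Hence $U_r(Z)C_a\subseteq C_{a+r}$. Theorem 3.1 and Lemma 3.1 now give (a). ∎

In the symmetric case, $C$ can be taken to be a product of two ice cream cones, independently of $\omega$.

**Corollary 3.1.** *Let $B$ be a symmetric two-colour matrix with $0<\mu<1$. Then $\omega\in(0,2)$ is admissible if and only if $\omega\le\omega_b$.*

*More precisely, choose unit vectors $u_a\in V_a$ with $Bu_0=\mu u_1$ and $Bu_1=\mu u_0$, and put*
$$C_a=\{z\in V_a;\ \|z-(u_a^\top z)u_a\|_2\le u_a^\top z\},\qquad C=C_0\times C_1 .$$
*Then $C$ is a common invariant cone for $\omega\le1$, and (3.1) is one for $1<\omega\le\omega_b$.*

*Proof.* Necessity follows from Lemma 3.2.

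Let $f$ be an even or odd polynomial with $|f|\le f(\mu)$ on $[-\mu,\mu]$. Then $f(B)$ preserves or exchanges the two levels, and maps $u_a$ to $f(\mu)u_a$ or $f(\mu)u_{1-a}$, respectively. It also maps $\{u_0,u_1\}^\perp$ into itself with norm at most $f(\mu)$. Thus $f(B)\in\pi(C)$.

Taking $f(y)=y$ gives $E,F\in\pi(C)$, which settles the case $\omega\le1$. For $1<\omega\le\omega_b$, take $f(y)=U_p(\alpha y)$. The required bound holds because $\alpha\mu\ge1$, $|U_p|\le U_p(1)$ on $[-1,1]$, and $U_p$ is nondecreasing on $[1,\infty)$. Now apply Theorem 3.1. ∎

Let $B_n$ denote the tridiagonal matrix of order $n$ with zero diagonal and entries $1/2$ next to the diagonal. The next example shows that Theorem 3.3 already fails with three levels.

**Example 3.1.** Let $B=B_2\oplus\frac12B_3$, with levels $0,1$ and $0,1,2$ in the two blocks. Then $\mu=1/2$. At $\omega=\omega_b$, the matrix $H$ has an invariant proper cone by Lemma 3.2, and $Z=2B_2\oplus B_3$. However, $E^2$ is a positive multiple of $e_5e_3^\top$, and
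$$U_4(Z)_{35}=(16B_3^4-12B_3^2+I)_{13}=-1 .$$
By Theorem 3.2, $\omega_b$ is not admissible.

### 3.3. The natural ordering

Consider the standard Dirichlet Poisson matrix on the grid $\{1,\dots,N\}^d$, divided by its diagonal and ordered lexicographically. Let $N\ge2$ and $h=1/(N+1)$. Then $2dB$ is the adjacency matrix of the grid, and $\mu=\cos\pi h$. The level of a node is its graph distance from the first corner, so $m=d(N-1)$.

**Theorem 3.4.** *If $\omega\in(1,2)$ is admissible for this matrix, then*
$$\alpha^2\ge\frac{dN(N+1)}{(N-1)(dN-d+2)} .$$
*Consequently, every admissible $\omega\in(0,2)$ satisfies*
$$\omega\le\frac2{1+N^{-1/2}}\quad\text{if }d=1,\qquad\qquad \omega\le\frac2{1+\sqrt{2h}}\quad\text{if }d=2 .$$
*For $d=2$ and $N\ge4$, Young's parameter is not admissible.*

*Proof.* The matrix $E^m$ is a positive multiple of $e_ne_1^\top$, so Theorem 3.2 applies to the entry $(1,n)$.

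Put $\nu=N-1$, and let $\mathcal N_p$ count the walks of length $p$ between the first and last corners. Then $\mathcal N_p=0$ for $p<m$, and $\mathcal N_m=m!/(\nu!)^d$.

A walk of length $m+2$ has exactly one backward step. There are $d$ choices of its coordinate, and in that coordinate it crosses one of $\nu$ edges. Counting the interleavings of the coordinates gives
$$\mathcal N_{m+2}=\frac{d\nu\,(m+2)!}{(\nu+2)!\,(\nu!)^{d-1}}=\frac{d\nu(m+1)(m+2)}{(\nu+1)(\nu+2)}\,\mathcal N_m .$$
Since $U_{m+2}(y)=(2y)^{m+2}-(m+1)(2y)^m+\cdots$, we obtain
$$U_{m+2}(Z)_{1n}=\Big(\frac\alpha d\Big)^m(m+1)\,\mathcal N_m\left(\frac{\alpha^2\nu(m+2)}{d(\nu+1)(\nu+2)}-1\right).$$
Nonnegativity of this entry is the first assertion.

It reads $\delta\ge1/N$ for $d=1$ and $\delta\ge2h$ for $d=2$, so (2.1) gives the two bounds. Finally, $\omega_b=2/(1+\sin\pi h)$, and $\sin^2\pi h<\pi^2h^2<2h$ when $h\le1/5$. ∎

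This bound uses only one entry of one matrix. In one dimension it is nevertheless exact for $n\ge24$.

**Theorem 3.5.** *Let $A=I-B_n$ with $n\ge24$. In the natural ordering, $\omega\in(0,2)$ is admissible if and only if*
$$\omega\le\frac{2}{1+n^{-1/2}} .$$
*These parameters are admissible in every consistent ordering of $A$.*

*Proof.* Necessity is Theorem 3.4. For $\omega\le1$, the orthant is a common invariant cone. For the remaining parameters, it suffices by Theorem 3.1 to show that $Z=\alpha B_n$ is Chebyshev nonnegative. This property does not depend on the ordering. By Lemma 2.2(a), we may assume that $\delta=1/n$, that is, $\alpha^2=n/(n-1)$.

*Step 1: the matrices $M_j=U_j(B_n)$.* Extend a vector to an odd sequence of period $2(n+1)$. Then $M_j$ acts as the sum of the shifts by $j,j-2,\dots,-j$. After cancellation of reflected terms, row $i$ of $M_j$, for $0\le j\le n$, has ones in the columns
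$$|i-1-j|+1,\quad |i-1-j|+3,\quad\dots,\quad\min(i+j,\,2n-i-j),$$
and zeros elsewhere. Thus $M_j\ge0$ for $j\le n$. For $j<n$, the symmetric matrix $M_j$ has no zero row, so $M_j^2\ge I$.

*Step 2: low degrees.* Suppose that a polynomial $f$ satisfies $f(\cos\theta)=\sum_{r=0}^pf_re^{i(p-2r)\theta}$ with $f_r=f_{p-r}$. Then
$$f=\sum_{0\le r\le p/2}(f_r-f_{r-1})U_{p-2r},\qquad f_{-1}=0 .$$
By Lemma 2.3 and Step 1, it follows that $U_p(Z)\ge0$ for $p\le n$. Likewise, $Y=T_n(Z)$ satisfies
$$2Y=\alpha^n\sum_{0\le r\le n/2}(c_r-c_{r-1})M_{n-2r},\qquad c_{-1}=0, \tag{3.4}$$
where the $c_r$ are those of Lemma 2.3 with $p=n$. Here $c_1=n\delta=1=c_0$. Hence all coefficients in (3.4) are nonnegative, and $Y\ge0$.

*Step 3: all degrees.* Square (3.4) and keep only the squares of the terms with $2\le r\le7$. By Step 1 and the Cauchy–Schwarz inequality,
$$4Y^2\ge\alpha^{2n}\sum_{r=2}^7(c_r-c_{r-1})^2\,I\ge\frac{\alpha^{2n}}6(c_7-1)^2\,I .$$
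For $n\ge24$, the first three terms in the formula for $c_7$ give
$$c_7\ge1+3\,\frac{n-8}{n}+\frac52\,\frac{(n-8)(n-9)}{n^2}\ge1+2+\frac{25}{24}>4 .$$
Also, $\alpha^{2n}=(1-1/n)^{-n}>e$. Since $9e/6>4$, we conclude that $Y^2\ge I$.

By Lemma 2.2(b), $Y$ is Chebyshev nonnegative. Lemma 2.2(c), with $l=n$, shows that $Z$ is Chebyshev nonnegative as well. ∎

We now express these thresholds as rates of convergence.

**Corollary 3.2.** *Let $r_*$ be the supremum of $1-\varrho(W)$ over the admissible $\omega\in(0,2)$ for the Poisson matrix above. As $h\to0$:*

(a) *in the red–black ordering, $r_*\sim\frac43\pi h$;*

(b) *in the natural ordering with $d=1$, $r_*\sim\frac23\pi^2h^{3/2}$;*

(c) *in the natural ordering with $d=2$, $r_*\le\big(\frac{\sqrt2}3+o(1)\big)\pi^2h^{3/2}$.*

*Proof.* The eigenvalues of $W$ are the roots of $2\lambda^2=\xi(\lambda+1)$, where $\xi$ runs over the eigenvalues of $H$. For $\omega\le\omega_b$, the number $\varrho(H)$ is itself an eigenvalue, so
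$$\varrho(W)=\tfrac14\Big(\varrho(H)+\sqrt{\varrho(H)^2+8\varrho(H)}\Big). \tag{3.5}$$
This is increasing in $\varrho(H)$, and $1-\varrho(W)\sim\frac23(1-\varrho(H))$ as $\varrho(H)\to1$.

By Theorem 2.2, $\varrho(H)$ decreases on $(0,\omega_b]$. At $\omega=2/(1+\varepsilon)\le\omega_b$, it equals
$$\varrho(H)=\left(\frac{\cos\pi h+\sqrt{\varepsilon^2-\sin^2\pi h}}{1+\varepsilon}\right)^2 . \tag{3.6}$$
Thus $1-\varrho(H)\sim2\pi h$ for $\varepsilon=\sin\pi h$, and $1-\varrho(H)\sim\pi^2h^2/\varepsilon$ for $\varepsilon$ of order $\sqrt h$. Apply Corollary 3.1, Theorem 3.5 and Theorem 3.4, respectively. ∎

The experiments of [11] also use unequal mesh widths. Take $N_1\times N_2$ interior nodes in the unit square, and put
$$h_i=\frac1{N_i+1},\qquad \eta=(h_1^{-2}+h_2^{-2})^{-1/2},\qquad \mathcal A_i=2h_i^{-2}(I-B_{N_i}).$$
The five-point matrix is $\mathcal A=\mathcal A_1\otimes I+I\otimes\mathcal A_2$, and $B=I-\frac12\eta^2\mathcal A$. The least eigenvalue of $\mathcal A$ is at most $2\pi^2$. Hence $1-\mu^2\le2\pi^2\eta^2$ and $\omega_b\ge2-9\eta$.

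For this case we use the whole sequence in Theorem 3.2, instead of a single term.

**Theorem 3.6.** *For every $\Gamma>0$ there is an $N_0$ with the following property. If $N_1,N_2\ge N_0$, then no $\omega\in[2-\Gamma\eta,2)$ is admissible for the naturally ordered five-point matrix. In particular, Young's parameter is not admissible on any sufficiently fine grid, whatever its aspect ratio.*

*Proof.* Suppose that there are admissible parameters $\omega\in[2-\Gamma\eta,2)$ along a sequence of grids with $N_1,N_2\to\infty$. Since $\alpha^2-1=(2-\omega)^2/(4\beta)$, we may pass to a subsequence along which $2(\alpha-1)/\eta^2\to\gamma\in[0,\infty)$.

*Step 1: log-convexity.* Put
$$\lambda(\sigma)=\frac{2\cosh\eta\sigma-2\alpha}{\alpha\eta^2},$$
so that $\lambda(\sigma)\to\sigma^2-\gamma$. Let $\sigma>0$ satisfy $\lambda(\sigma)>0$. Then $\cosh\eta\sigma>\alpha\ge\varrho(Z)$, and the generating series of $U_p(Z)$ converges at $s=e^{-\eta\sigma}$. It gives
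$$\big((\mathcal A+\lambda(\sigma)I)^{-1}\big)_{1n}=\alpha\eta^2\sum_{p\ge0}U_p(Z)_{1n}\,e^{-(p+1)\eta\sigma}. \tag{3.7}$$
By Theorem 3.2, all coefficients on the right are nonnegative. Hence (3.7) is a log-convex function of $\sigma$.

*Step 2: passage to the limit.* The left side of (3.7) equals
$$\int_0^\infty e^{-\lambda(\sigma)\tau}\,(e^{-\tau\mathcal A_1})_{1N_1}\,(e^{-\tau\mathcal A_2})_{1N_2}\,d\tau .$$
By Cramer's rule, a positive multiple $k_i(\tau)$ of $(e^{-\tau\mathcal A_i})_{1N_i}$ has Laplace transform
$$\prod_{j=1}^{N_i}(1+z/\lambda_j)^{-1},\qquad \lambda_j=4h_i^{-2}\sin^2(j\pi h_i/2).$$
We have $4j^2\le\lambda_j\le\pi^2j^2$, and $\lambda_j\to\pi^2j^2$ for fixed $j$. On the imaginary axis, the products therefore converge to $\sqrt z/\sinh\sqrt z$. Their first two factors provide a common integrable majorant there.

By Fourier inversion, $k_1$ and $k_2$ converge uniformly to the bounded function $k$ whose Laplace transform is
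$$\frac{\sqrt z}{\sinh\sqrt z}=2\sqrt z\sum_{q=1,3,5,\dots}e^{-q\sqrt z}.$$
Termwise inversion gives
$$k(\tau)=\frac1{2\sqrt\pi\,\tau^{5/2}}\sum_{q=1,3,5,\dots}(q^2-2\tau)e^{-q^2/(4\tau)}\sim\frac{e^{-1/(4\tau)}}{2\sqrt\pi\,\tau^{5/2}}\qquad(\tau\to0).$$
Consequently,
$$f(\sigma)=\int_0^\infty e^{-(\sigma^2-\gamma)\tau}k(\tau)^2\,d\tau$$
is a pointwise limit of positive multiples of (3.7). It is therefore log-convex for $\sigma>\sqrt\gamma$.

*Step 3: the contradiction.* Laplace's method at $\tau=1/(\sqrt2\,\sigma)$ gives
$$f(\sigma)\sim c\,\sigma^{7/2}e^{-\sqrt2\,\sigma}\qquad(\sigma\to\infty)$$
with $c>0$. So the convex function $\log f(\sigma)+\sqrt2\,\sigma$ is $o(\sigma)$ and tends to $+\infty$. This is impossible, because a convex function on a half-line that is $o(\sigma)$ at $+\infty$ is nonincreasing. ∎

## 4. Numerical illustration

Table 1 evaluates the results on four of the uniform grids used in [11]. We write $\bar\omega=2/(1+\sqrt{2h})$. The spectral radii are rounded values of (3.5) and (3.6). The column for $\omega_b$ agrees with [11, Table 1].

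| Grid | $\omega_b$ | $\bar\omega$ | $\varrho(W)$ at $\omega_b$ | $\varrho(W)$ at $\bar\omega$ |
|---|---|---|---|---|
| $10\times10$ | 1.560 | 1.402 | 0.688 | 0.867 |
| $20\times20$ | 1.741 | 1.528 | 0.821 | 0.950 |
| $40\times40$ | 1.858 | 1.638 | 0.904 | 0.982 |
| $80\times80$ | 1.925 | 1.728 | 0.950 | 0.994 |

*Table 1. Young's parameter and the upper bound for admissible parameters in the natural ordering.*

In the natural ordering, no admissible parameter gives a smaller spectral radius than the one in the last column. Renumbering the unknowns in red–black order leaves the spectrum of $W$ unchanged, by Lemma 2.1(b). After this renumbering, $\omega_b$ is admissible by Corollary 3.1. The iteration converges, so [11, Theorem 3.4] shows that $A$ is $K$-monotone for the cone (3.1).

## 5. Concluding remarks

We have studied how far a free choice of cone extends the theory of weak regular double splittings into over-relaxation.

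- For two-colour orderings and $1<\omega<2$, requiring $P^{-1}$ to preserve the cone does not reduce the range of parameters. In the symmetric positive definite case, Young's parameter is the largest admissible parameter in $(0,2)$.
- For the naturally ordered one-dimensional Poisson matrix of order $n\ge24$, the largest admissible parameter in $(0,2)$ is $2/(1+n^{-1/2})$. Thus admissibility distinguishes orderings whose iteration matrices have the same Jordan form.
- For the naturally ordered five-point matrix, we have proved only necessary conditions. We have not shown that $2/(1+\sqrt{2h})$ is attained, or that the rate $h^{3/2}$ is attainable in two dimensions.
- We have not proved the analogue of Theorem 3.5 for $n\le23$. Also, Theorem 3.6 is asymptotic and does not decide the individual non-square grids of [11, Table 2].
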